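# The Size of Definite Pencils for Extended Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Fisher discriminant analysis (FDA), whether convex or nonconvex, is solved by one eigenpair of a symmetric indefinite pencil of order $2n+1$ that is affine in the data. We ask how large an affine *definite* pencil must be if its leftmost eigenvalue is to give the optimal margin, with the model parameter allowed to move by a factor $\rho>1$. In the convex case, order $O(n\log n)$ suffices for every $\rho$. In the nonconvex case we determine the exact exponent: the least order is $\Theta(n^k)$ when $\sec\frac{\pi}{2k+2}<\rho<\sec\frac{\pi}{2k}$ and $k\ge2$. A tolerance of one percent thus requires order $n^{11}$. The lower bound covers all affine definite pencils, and is proved by extracting a nearly nilpotent contraction from the pencil. We obtain the corresponding exact exponent for the equality-constrained trust-region subproblem.

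## 1 Introduction

Several classification methods, including the Fisher discriminant analysis (FDA), amount to a symmetric-definite eigenvalue problem. Takeda et al. [17] embedded FDA in a family of robust classifiers with a parameter $\kappa$, the extended FDA. Its optimal value is the signed distance from a point to the surface of an ellipsoid. The problem is convex when the point is outside the ellipsoid and nonconvex when it is inside.

Iwata, Nakatsukasa and Takeda [8] solve both cases with a single pencil of order $2n+1$ whose entries are affine in the data. That pencil is symmetric but indefinite, and they note that the standard solver makes no use of its symmetry. We ask what it would cost to use a definite pencil instead. Some tolerance is unavoidable, so we allow the answer to be exact for an unspecified parameter in $[\kappa,\rho\kappa]$.

Our first contribution is a construction of such pencils. In the convex case their order is nearly linear in $n$. In the nonconvex case they act on symmetric tensors of degree at most $k$, and they achieve any $\rho>\sec\frac{\pi}{2k+2}$ in every dimension.

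Our second and main contribution is a matching lower bound, which assumes nothing about how the pencil is built. For $\rho=1+\varepsilon$, the optimal exponent of $n$ is asymptotic to $\pi/\sqrt{8\varepsilon}$. Definite pencils therefore separate the two cases that the algorithm of [8] treats alike. We also extend both results to the trust-region subproblem.

The latter problem is known to reduce to one nonsymmetric or indefinite eigenproblem [4, 1], or to a search over a one-parameter family of symmetric ones [15]. Our lower bounds measure the cost of eliminating that search parameter while keeping definiteness; they are not bounds on running time.

The closest earlier work concerns hierarchies of definite eigenproblems for polynomial optimization [10, 11, 12]. On the sphere in fixed dimension, the error at level $k$ is $\Theta(1/k^2)$ for Lasserre's hierarchy [2] and $O(1/k)$ for that of Lovitz and Johnston [11]. These results analyze particular constructions. Lower bounds for arbitrary definite pencils have been proved for other sets, including a linear bound for the ball [9] and an exponential bound for certain hyperbolicity cones at exponentially small error [14]. We know of no earlier superlinear bound for the problems studied here. Our trigonometric constants come from Fejér's inequality [3]. Its connection with nilpotent contractions and truncated shifts is due to Haagerup and de la Harpe [6], and Popescu [13] gave multivariable versions.

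Section 2 defines the model and states the main theorem. Section 3 gives the constructions, Section 4 proves the lower bound, and Section 5 treats the trust-region subproblem.

## 2 Problem Setting

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a complex matrix $T$, let $\operatorname{Re}T=(T+T^*)/2$. A linear map between matrix spaces is *positive* if it preserves positive semidefiniteness.

### 2.1 Extended FDA

Let $A\succ0$ be the sum of the two class covariance matrices, and let $c\in\mathbb R^n$ be the difference of the class means. The extended FDA is the problem

$$d_\kappa(A,c)=\min_{\|w\|=1}\ \kappa\|A^{1/2}w\|-c^\top w. \tag{2.1}$$

The optimal margin is $-d_\kappa$. The distance from the origin to the surface of the ellipsoid $\{c+A^{1/2}u:\|u\|\le\kappa\}$ is $|d_\kappa|$.

Replacing $A$ by $\kappa^2A$, we take the nominal parameter to be $\kappa=1$. An instance is *nonconvex* if $d_1>0$, equivalently $c^\top A^{-1}c<1$, and *convex* otherwise. The original FDA corresponds to $d_1=0$.

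To fix the scale of the features, we choose a constant $K\ge2$ and consider only instances with

$$A\succeq K^{-1}I,\qquad \operatorname{tr}A\le Kn. \tag{2.2}$$

### 2.2 Definite pencils

As in [8], we consider pencils $G(A,c)-sB$, where $G$ is an affine map into the real symmetric $N\times N$ matrices and $B$ is constant. We require in addition that $B\succ0$. A fixed congruence then makes $B=I$, so we identify the pencil with $G$ and call $N$ its *order*.

The leftmost eigenvalue $\lambda_{\min}(G(A,c))$ is concave in $(A,c)$. Hence it cannot be the Lagrange multiplier computed in [8], which for $A=aI$ equals $a-\sqrt a\,\|c\|$. The value (2.1) is concave, and is the natural target.

Even this value cannot be represented exactly, by the usual real-rootedness obstruction [7]. If $\lambda_{\min}(G(aI,0))=\sqrt a$ on an interval, then $s^2-a$ divides $\det(sI-G(aI,0))$. This gives a symmetric matrix nonreal eigenvalues when $a<0$.

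We therefore call $G$ *$\rho$-accurate* on a set of instances if each of them satisfies

$$d_1(A,c)\le\lambda_{\min}(G(A,c))\le d_\rho(A,c). \tag{2.3}$$

Equivalently, the eigenvalue equals $d_{\kappa}(A,c)$ for some $\kappa\in[1,\rho]$, which may depend on the instance. Put

$$\rho_k=\sec\frac{\pi}{2k+2}.$$

**Theorem 2.1.** *Fix $\rho>1$ and $K$, and let $n\to\infty$.*

*(a) There is a $\rho$-accurate pencil of order $O(n\log n)$ for the convex instances.*

*(b) Suppose $\rho_k<\rho<\rho_{k-1}$ with $k\ge2$, and suppose $K$ exceeds a constant $K_0(\rho)$. Then the least order of a $\rho$-accurate pencil for the nonconvex instances is $\Theta(n^k)$.*

The theorem follows from Theorems 3.1, 3.2 and 4.1 below. Some values in (b) are as follows.

| tolerance in $\kappa$ | 25% | 10% | 5% | 1% | 0.1% |
|---|---|---|---|---|---|
| least order | $n^2$ | $n^3$ | $n^5$ | $n^{11}$ | $n^{35}$ |

At the isolated values $\rho=\rho_k$, our results only place the exponent between $k$ and $k+1$.

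## 3 Constructions of Definite Pencils

Both constructions are direct sums of blocks $G_\sigma$ indexed by a scale $\sigma>0$. Call a finite set an *$h$-grid* of an interval if every $a$ in the interval has a grid point $\sigma$ with $|\log(\sigma/a)|\le h$. For that point,

$$\tfrac12(\sigma+a^2/\sigma)\le a\cosh h. \tag{3.1}$$

### 3.1 The convex case

Here we use bordered matrices similar to those in [15].

**Theorem 3.1.** *For fixed $\rho>1$ and $K$, the convex instances admit a $\rho$-accurate pencil of order $O(n\log n)$.*

*Proof.* Let $\cosh h=\rho$, and take an $h$-grid of $[K^{-1/2},(Kn)^{1/2}]$ with $O(\log n)$ points. Let $G$ be the direct sum of the blocks

$$G_\sigma=\begin{bmatrix}\sigma&-c^\top\\-c&A/\sigma\end{bmatrix}.$$

At a unit vector $(\tau,z)$, the quadratic form of $G_\sigma$ is at least

$$2|\tau|\big(\|A^{1/2}z\|-|c^\top z|\big)\ge2|\tau|\,\|z\|\,d_1\ge d_1,$$

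where the last step uses $d_1\le0$.

For the other inequality, let $w$ attain $d_\rho$ and put $a=\|A^{1/2}w\|$. By (2.2), some grid point satisfies (3.1). The form of that block at $(1,w)/\sqrt2$ is at most $\rho a-c^\top w=d_\rho$. □

### 3.2 The nonconvex case

When $d_1>0$ this argument fails, because a vector can lower the form by making $|\tau|\,\|z\|$ small. We prevent this by replacing $(1,w)$ with a weighted chain $(1,w,w^{\otimes2},\dots,w^{\otimes k})$. The following lemma is a form of the rank-one decomposition of Sturm and Zhang [16].

**Lemma 3.1.** *Let $A$ be symmetric, $c\in\mathbb R^n$, and $V\in\mathbb R^{n\times m}$ with $\|V\|_F=1$. There is a unit vector $w$ with $c^\top w=\|V^\top c\|$ and $w^\top Aw\le\operatorname{tr}V^\top AV$.*

*Proof.* Put $\beta=\|V^\top c\|$. The matrix $V^\top(cc^\top-\beta^2I)V$ has trace zero, so it is orthogonally similar to a matrix with zero diagonal. After multiplying $V$ on the right by an orthogonal matrix, every column $z$ therefore satisfies $|c^\top z|=\beta\|z\|$. The number $\operatorname{tr}V^\top AV$ is a convex combination of the Rayleigh quotients of the nonzero columns. Normalize a column with the smallest quotient and choose its sign. □

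**Theorem 3.2.** *Let $k\ge1$ and $\rho>\rho_k$. The nonconvex instances admit a $\rho$-accurate pencil of order $C\binom{n+k}{k}$, where $C$ depends only on $k,\rho,K$.*

*Proof.* Let $\theta=\pi/(k+1)$, and define the positive numbers

$$\alpha_j=\sin\big((j+\tfrac12)\theta\big)\quad(0\le j\le k),\qquad \beta_j=\sin(j\theta)\quad(1\le j\le k).$$

We have $\alpha_{j-1}+\alpha_j=2\beta_j/\rho_k$. The reflection $j\mapsto k+1-j$ fixes $\beta_j$ and exchanges $\alpha_j$ with $\alpha_{j-1}$. Together with the standard sums of squared sines, this gives

$$\sum_{j=0}^k\alpha_j^2=\sum_{j=1}^k\beta_j^2=\frac{k+1}2,\qquad
\sum_{j=1}^k\alpha_j\beta_j=\sum_{j=1}^k\alpha_{j-1}\beta_j=\frac{k+1}{2\rho_k}=:Z. \tag{3.2}$$

Choose $h>0$ with $\rho_k\cosh h<\rho$, and an $h$-grid of $[K^{-1/2},\rho K^{1/2}/(\rho-1)]$. Put $D=2\rho\sqrt K$. Choose $\zeta>0$ so small that every grid point satisfies

$$D\zeta^2\sigma\alpha_0^2/Z\le(\rho-\rho_k\cosh h)K^{-1/2}. \tag{3.3}$$

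Each block acts on tuples $\psi=(\psi_0,\dots,\psi_k)$, where $\psi_j\in(\mathbb R^n)^{\otimes j}$ is a symmetric tensor. This space has dimension $\binom{n+k}k$. Set

$$u_0=\psi_0/\zeta,\qquad u_j=(\sigma\alpha_j/\beta_j)^{1/2}\psi_j,\qquad v_j=(\sigma\alpha_j/\beta_j)^{-1/2}\psi_j\quad(j\ge1),$$

and define $G_\sigma$ by

$$\psi^\top G_\sigma\psi=\frac12\sum_{j=0}^k\|u_j\|^2+\frac12\sum_{j=1}^kv_j^\top(A\otimes I)v_j-\sum_{j=1}^ku_{j-1}^\top(c^\top\otimes I)v_j+D\psi_0^2. \tag{3.4}$$

Here $A$ and $c^\top$ act on the first tensor factor. Let $G$ be the direct sum over the grid. Testing (2.1) with an eigenvector of $A$ of suitable sign shows that

$$0<d_1\le d_\rho\le\rho\sqrt{\lambda_{\min}(A)}\le\rho\sqrt K<D. \tag{3.5}$$

We first prove the left inequality in (2.3). Let $\|\psi\|=1$. If $\psi_0^2=1$, then (3.4) is at least $D$. Otherwise, reshape each $v_j$ as a matrix with $n$ rows, and place these side by side to form $V$. Put $v=\|V\|_F$ and $\mu^2=\sum_{j=0}^k\|u_j\|^2$. The second sum in (3.4) equals $\operatorname{tr}V^\top AV$, and the third is at most $\mu\|V^\top c\|$. Lemma 3.1, applied to $V/v$, gives a unit vector $w$ with

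$$\begin{aligned}\psi^\top G_\sigma\psi&\ge\tfrac12\mu^2+\tfrac12v^2w^\top Aw-\mu v\,c^\top w+D\psi_0^2\\&\ge\mu v\big(\|A^{1/2}w\|-c^\top w\big)+D\psi_0^2.\end{aligned} \tag{3.6}$$

By Cauchy–Schwarz, $\mu v\ge\sum_{j\ge1}\|u_j\|\|v_j\|=1-\psi_0^2$. Thus (3.5) gives $\psi^\top G_\sigma\psi\ge d_1$.

For the right inequality, let $w$ attain $d_\rho$ and put $a=\|A^{1/2}w\|\ge K^{-1/2}$. Nonconvexity gives $c^\top w\le a$, so $(\rho-1)a\le d_\rho\le\rho\sqrt K$. Hence some grid point $\sigma$ satisfies (3.1). Take

$$\psi_0=\zeta\alpha_0\sqrt{\sigma/Z},\qquad\psi_j=\sqrt{\alpha_j\beta_j/Z}\;w^{\otimes j}\quad(j\ge1).$$

Then $u_j=\sqrt{\sigma/Z}\,\alpha_jw^{\otimes j}$ and $v_j=\beta_jw^{\otimes j}/\sqrt{\sigma Z}$. By (3.1)–(3.3), we have $\|\psi\|\ge1$ and

$$\psi^\top G_\sigma\psi=\frac{\rho_k}2\Big(\sigma+\frac{a^2}\sigma\Big)-c^\top w+D\psi_0^2\le\rho a-c^\top w=d_\rho.$$

Since $d_\rho>0$, it follows that $\lambda_{\min}(G)\le d_\rho$. □

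The pencil also yields a classifier. Apply (3.6) to a unit eigenvector of a block that attains $\lambda_{\min}(G)$. Since $\lambda_{\min}(G)<D$, the vector $w$ from Lemma 3.1 satisfies $\|A^{1/2}w\|-c^\top w\le\lambda_{\min}(G)$.

## 4 Lower Bound via Spectral Factorization

We now show that no pencil improves on the exponent in Theorem 3.2.

**Theorem 4.1.** *Let $k\ge2$ and $1<\rho<\rho_{k-1}$. There are positive constants $K_0,n_0,c_0$, depending only on $k$ and $\rho$, with the following property. If $K\ge K_0$ and $n\ge n_0$, then every $\rho$-accurate pencil for the nonconvex instances has order $N\ge c_0n^k$.*

The proof recovers from an arbitrary pencil a contraction that plays the role of the shift along the chain in (3.4). If $N$ is small, this contraction is nearly nilpotent on the relevant vectors, which limits the accuracy.

### 4.1 Two classical results

The first result is spectral factorization [5, Chapter 12]. Let $Y,P$ be Hermitian matrices with $t^2I-2tY+P\succeq0$ for all real $t$. Then this polynomial equals $(tI-T)^*(tI-T)$ for a complex square matrix $T$ of the same order. That is,

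$$\operatorname{Re}T=Y,\qquad T^*T=P. \tag{4.1}$$

**Lemma 4.1.** *Let $R\succ0$, and suppose $R-2\tau Y+\tau^2P\succeq0$ for all real $\tau$. Then some square matrix $V$ satisfies $\operatorname{Re}(R^{1/2}V)=Y$ and $V^*V=P$.*

*Proof.* Put $t=1/\tau$, apply (4.1) to $R^{-1/2}YR^{-1/2}$ and $R^{-1/2}PR^{-1/2}$, and set $V=TR^{1/2}$. □

The second result is Fejér's inequality [3]. If $m\ge1$ and $a_0+2\sum_{j=1}^{m}a_j\cos jt\ge0$ for all real $t$, then

$$|a_1|\le a_0\cos\frac{\pi}{m+2}. \tag{4.2}$$

We need a stable version of its consequence for nilpotent contractions [6].

**Lemma 4.2.** *Let $k\ge2$, $\|T\|\le1$, $\|q\|=1$ and $0<\xi<1$. If $|q^*T^jq|\le\xi$ for all $j\ge k-1$, then $\operatorname{Re}q^*Tq\le\cos(\pi/k)+3\sqrt\xi$.*

*Proof.* The case $k=2$ is immediate, so let $k\ge3$. Put $m_j=\operatorname{Re}q^*T^jq$ and $r=1-\sqrt\xi$. For $|z|<1$ we have $\operatorname{Re}[(I+zT)(I-zT)^{-1}]\succeq0$. Averaging over $z=re^{\pm it}$ gives

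$$1+2\sum_{j\ge1}r^jm_j\cos jt\ge0.$$

The terms with $j\ge k-1$ contribute at most $2\xi/(1-r)=2\sqrt\xi$. So (4.2) applies with $m=k-2$ and $a_0=1+2\sqrt\xi$, and yields $rm_1\le\cos(\pi/k)+2\sqrt\xi$. Finally, $m_1\le rm_1+\sqrt\xi$. □

### 4.2 Small order forces near nilpotency

In this subsection, $T_1,\dots,T_n$ are complex $N\times N$ matrices, and $\Pi$ is a positive linear map from real symmetric $n\times n$ matrices to Hermitian $N\times N$ matrices. We assume

$$\sum_iT_i^*T_i=I,\qquad\Pi(I)=I. \tag{4.3}$$

For a unit vector $x\in\mathbb R^n$, write $T_x=\sum_ix_iT_i$ and $\Pi_x=\Pi(xx^\top)$. Positivity gives $0\preceq\Pi_x\preceq I$, and $\|\Pi(Y)\|\le\|Y\|$ for every symmetric $Y$.

We use the Cauchy–Schwarz inequality in the form

$$\Big\|\sum_\omega D_\omega F_\omega\Big\|^2\le\Big(\sum_\omega\|D_\omega\|^2\Big)\Big\|\sum_\omega F_\omega^*F_\omega\Big\|. \tag{4.4}$$

In particular, $\|T_x\|\le1$.

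**Lemma 4.3.** *For every $k\ge2$, there is a unit vector $x$ with*

$$\|\Pi_xT_x^{k-1}\|\le\frac{2k}{\sqrt n}+\Big(\frac{(k+1)!\,N}{n^k}\Big)^{1/2}.$$

*Proof.* Let $x$ be uniform on $\{\pm n^{-1/2}\}^n$, and put $j=k-1$. For $\omega\in\{1,\dots,n\}^j$, write $x^\omega=x_{\omega_1}\cdots x_{\omega_j}$ and $T_\omega=T_{\omega_1}\cdots T_{\omega_j}$. Then

$$T_x^j=\sum_\omega x^\omega T_\omega,\qquad\sum_\omega T_\omega^*T_\omega=I.$$

We first remove all repeated indices from $\Pi_xT_x^j$. If the entries of $\omega$ are distinct, obtain $Y_\omega$ from $xx^\top$ by setting to zero the diagonal and the rows and columns listed in $\omega$. Then $\|xx^\top-Y_\omega\|\le2\sqrt{j/n}+1/n$. For the remaining $\omega$, which form a fraction at most $j^2/n$, set $Y_\omega=0$. Define

$$H=\sum_\omega x^\omega\,\Pi(Y_\omega)T_\omega.$$

By (4.4), every value of $x$ satisfies

$$\|\Pi_xT_x^j-H\|\le\frac{2\sqrt j+1+j}{\sqrt n}\le\frac{2k}{\sqrt n}. \tag{4.5}$$

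Let $E_{il}=e_ie_l^\top+e_le_i^\top$. The matrix $H$ is a linear combination of monomials in $k+1$ distinct coordinates of $x$. These monomials are orthogonal and have second moment $n^{-(k+1)}$. The coefficient of each is a sum of at most $(k+1)!$ matrices $\Pi(E_{il})T_\omega$. Therefore

$$\mathbb E\|H\|_F^2\le\frac{(k+1)!}{n^{k+1}}\sum_\omega\sum_{i<l}\|\Pi(E_{il})T_\omega\|_F^2. \tag{4.6}$$

Since $\Pi_x=I/n+\sum_{i<l}x_ix_l\Pi(E_{il})$, orthogonality also gives

$$n^{-2}\sum_{i<l}\Pi(E_{il})^2\preceq\mathbb E\,\Pi_x^2\preceq\mathbb E\,\Pi_x=I/n.$$

The double sum in (4.6) is thus at most $n\sum_\omega\|T_\omega\|_F^2=nN$. Some $x$ consequently has $\|H\|^2\le(k+1)!\,N/n^k$, and (4.5) finishes the proof. □

**Proposition 4.2.** *Let $k\ge2$, $\cos(\pi/k)<\gamma\le1$, and $\eta=(\gamma-\cos(\pi/k))^2/36$. Suppose that for every unit $x\in\mathbb R^n$ there is a unit $q\in\mathbb C^N$ with*

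$$\operatorname{Re}q^*T_xq\ge\gamma,\qquad q^*(I-\Pi_x)q\le\eta^2. \tag{4.7}$$

*If $n\ge4k^2/\eta^2$, then $N>\eta^2n^k/(k+1)!$.*

*Proof.* Otherwise, Lemma 4.3 gives $x$ with $\|\Pi_xT_x^{k-1}\|\le2\eta$. The corresponding $q$ satisfies $\|(I-\Pi_x)q\|\le\eta$. Hence $|q^*T_x^jq|\le3\eta$ for all $j\ge k-1$. Lemma 4.2 now gives

$$\gamma\le\cos(\pi/k)+3\sqrt{3\eta}<\gamma,$$

a contradiction. □

### 4.3 Factorizing an accurate pencil

Let $G$ be $\rho$-accurate on the nonconvex instances. Write

$$2G(A,c)=R_0+\Phi_0(A)-2X(c),\qquad S_0=\Phi_0(I),$$

where $\Phi_0$ and $X$ are linear. Lemma 4.1 needs inequalities on the whole real line, whereas (2.2) allows only a bounded range of scales. We bridge this with a small perturbation. Put $\delta=2/K$ and

$$R=R_0+\delta S_0,\qquad\Phi(A)=\Phi_0(A)+\frac{\delta\operatorname{tr}A}{n}R,\qquad S=\Phi(I)=S_0+\delta R. \tag{4.8}$$

**Lemma 4.4.** *The map $\Phi$ is positive, and $R,S\succ0$. For all real $\tau$ and all unit $u\in\mathbb R^n$,*

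$$R-2\tau I+\tau^2S\succeq0, \tag{4.9}$$

$$R-2\tau X(u)+\tau^2\Phi(uu^\top)\succeq0. \tag{4.10}$$

*Proof.* Note that $K^{-1}\le\delta$ and $\delta+1/\delta\le K$. The left inequality of (2.3) at $(aI,0)$ gives

$$R_0+aS_0\succeq2\sqrt a\,I\qquad(\delta\le a\le\delta+1/\delta).$$

The two endpoints show that $R\succ0$ and $S\succ0$. Taking $a=\delta+\tau^2/(1+\delta\tau^2)$, we obtain

$$R+\tau^2S=(1+\delta\tau^2)(R_0+aS_0)\succeq2|\tau|I,$$

which proves (4.9).

Next let $\tau_0=\sqrt{n/\delta}$. For $|\tau|\le\tau_0$, the instance $(\delta I+\tau^2uu^\top,\tau u)$ is nonconvex and satisfies (2.2). Hence

$$R-2\tau X(u)+\tau^2\Phi_0(uu^\top)\succeq0\qquad(|\tau|\le\tau_0).$$

Since $\Phi(uu^\top)=\Phi_0(uu^\top)+R/\tau_0^2$, this proves (4.10) for $|\tau|\le\tau_0$. At $\tau=\pm\tau_0$, the same inequality reads $\pm2X(u)\preceq\tau_0\Phi(uu^\top)$. Thus $\Phi(uu^\top)\succeq0$, so $\Phi$ is positive. It also follows that $2\tau X(u)\preceq\tau^2\Phi(uu^\top)$ for $|\tau|\ge\tau_0$, which completes (4.10). □

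Apply Lemma 4.1 to (4.9), and to (4.10) with $u=e_i$. We obtain matrices $W,V_1,\dots,V_n$ with

$$\operatorname{Re}(R^{1/2}W)=I,\quad W^*W=S,\qquad\operatorname{Re}(R^{1/2}V_i)=X(e_i),\quad V_i^*V_i=\Phi(e_ie_i^\top).$$

The matrix $W$ is invertible. Define

$$T_i=V_iW^{-1},\qquad\Pi(Y)=(W^{-1})^*\Phi(Y)W^{-1}.$$

These satisfy (4.3). For any $\psi$, the vectors $p=R^{1/2}\psi$ and $q=W\psi$ satisfy

$$\begin{gathered}\|\psi\|^2=\operatorname{Re}p^*q,\qquad\psi^*R\psi=\|p\|^2,\\ \psi^*X(x)\psi=\operatorname{Re}p^*T_xq,\qquad\psi^*\Phi(Y)\psi=q^*\Pi(Y)q.\end{gathered} \tag{4.11}$$

### 4.4 Accuracy forces large order

*Proof of Theorem 4.1.* The assumption $\rho<\sec\frac\pi{2k}$ gives $\rho<\sqrt2$ and $2/\rho^2-1>\cos(\pi/k)$. Choose $\nu\in(\frac12,1)$ such that

$$\gamma:=2\nu^2/\rho^2-1>\cos(\pi/k).$$

Take $\eta$ from Proposition 4.2, and set $M=1+4/\eta^2$ and $K_0=2M/(1-\nu)$. For $K\ge K_0$, we have $M\le K$ and $\delta\le\delta M\le1-\nu$.

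For a unit vector $x$, consider the instance

$$A=I+(M-1)(I-xx^\top),\qquad c=\rho x/2.$$

It is nonconvex and satisfies (2.2). Taking $w=x$ in (2.1) gives $d_\rho\le\rho/2$. By (2.3), some unit vector $\psi$ therefore has $2\psi^*G(A,c)\psi\le\rho$.

On the other hand, (4.8), $S_0\preceq S$ and $\operatorname{tr}A\le Mn$ imply

$$2G(A,c)\succeq\nu R+\nu S+(M-1)\Phi(I-xx^\top)-\rho X(x).$$

Substituting (4.11), including $1=\operatorname{Re}p^*q$, we obtain

$$\begin{aligned}\nu\|p\|^2+\nu\|q\|^2+(M-1)q^*(I-\Pi_x)q&\le\rho\operatorname{Re}p^*(q+T_xq)\\&\le\nu\|p\|^2+\frac{\rho^2}{4\nu}\|q+T_xq\|^2.\end{aligned}$$

Cancel $\nu\|p\|^2$ and rescale $q\ne0$ to unit length. Since $\|T_x\|\le1$, this gives

$$\nu+(M-1)q^*(I-\Pi_x)q\le\frac{\rho^2}{2\nu}\big(1+\operatorname{Re}q^*T_xq\big)\le4.$$

Both conditions in (4.7) follow. Proposition 4.2 proves the theorem with $n_0=4k^2/\eta^2$ and $c_0=\eta^2/(k+1)!$. □

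## 5 The Trust-Region Subproblem

For an arbitrary symmetric matrix $A$ and a vector $b$, let

$$f(A,b)=\min_{\|y\|=1}\ y^\top Ay-2b^\top y.$$

This contains the point-ellipsoid distance, because $d_\kappa^2=\|c\|^2+\kappa^2f(A,A^{1/2}c/\kappa)$. Since $f$ is positively homogeneous, we consider linear maps $L$ into the symmetric $N\times N$ matrices and need no analogue of (2.2). We write $L(A,b)=\Phi(A)-2X(b)$.

### 5.1 Error in the radius

The minimum over the sphere of radius $\rho$ is $\rho^2f(A,b/\rho)$. The counterpart of (2.3) is therefore

$$f(A,b)\le\lambda_{\min}(L(A,b))\le f(A,b/\rho)\qquad\text{for all }A,b. \tag{5.1}$$

Here the exponent can be found for every $\rho>1$.

**Theorem 5.1.** *Let $k\ge2$ and $\cos\frac\pi k<1/\rho\le\cos\frac\pi{k+1}$. The least order of a linear map satisfying (5.1) is $\Theta(n^k)$.*

*Proof.* On tuples $(\psi_1,\dots,\psi_k)$ of symmetric tensors, define

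$$\psi^\top L\psi=\sum_{j=1}^k\psi_j^\top(A\otimes I)\psi_j-2\sum_{j=2}^k\psi_{j-1}^\top(b^\top\otimes I)\psi_j. \tag{5.2}$$

The order is $\binom{n+k}k-1$. Reshape a unit $\psi$ as a matrix $V$, as in Theorem 3.2. Then (5.2) is at least $\operatorname{tr}V^\top AV-2\|V^\top b\|$, which is at least $f(A,b)$ by Lemma 3.1.

Let $\theta=\pi/(k+1)$ and $\|y\|=1$. The tuple $\psi_j=\sin(j\theta)\,y^{\otimes j}$ has Rayleigh quotient $y^\top Ay-2\cos\theta\;b^\top y$. Hence $\lambda_{\min}(L)\le f(A,b\cos\theta)$. This proves (5.1), since $f(A,tb)$ is nonincreasing in $t\ge0$.

Conversely, suppose $L$ satisfies (5.1). Taking $b=0$ shows that $\Phi$ is positive and $\Phi(I)=I$. Since $f(e_ie_i^\top,te_i)\ge-t^2$, we have

$$t^2I-2tX(e_i)+\Phi(e_ie_i^\top)\succeq0\qquad(t\in\mathbb R).$$

By (4.1), there are matrices $T_i$ with $\operatorname{Re}T_i=X(e_i)$ that satisfy (4.3) with $\Pi=\Phi$.

Put $\gamma=1/\rho$, take $\eta$ from Proposition 4.2, and let $M=2/\eta^2$. For a unit $x$, the right inequality of (5.1) at $(M(I-xx^\top),x)$ gives a unit $q$ with

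$$Mq^*(I-\Pi_x)q-2\operatorname{Re}q^*T_xq\le-2\gamma.$$

This implies (4.7), so $N=\Omega(n^k)$. □

### 5.2 Additive error

The additive error of (5.2) is at most $2(1-\cos\theta)\|b\|\le\pi^2\|b\|/(k+1)^2$, independently of $n$. Thus order $n^{O(\varepsilon^{-1/2})}$ suffices for

$$|\lambda_{\min}(L(A,b))-f(A,b)|\le\varepsilon(\|A\|+\|b\|)\qquad\text{for all }A,b. \tag{5.3}$$

The exponent must grow even under this weaker, two-sided requirement.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. For each fixed integer $\ell\ge1$, every linear map satisfying (5.3) with $\varepsilon\le1/(C\ell^3)$ has order $\Omega(n^{\ell+1})$.*

The proof is in the appendix. The theorem applies to every hierarchy of definite eigenproblems that is linear in the objective, including those of [10, 12]. None can reach error $\varepsilon$ with order polynomial in $n$ and $1/\varepsilon$, even for quadratics on the sphere. For additive error our bounds do not match: the optimal exponent lies between constant multiples of $\varepsilon^{-1/3}$ and $\varepsilon^{-1/2}$.

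## References

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.*, 27(1):269–291, 2017.

[2] E. de Klerk and M. Laurent. Convergence analysis of a Lasserre hierarchy of upper bounds for polynomial minimization on the sphere. *Math. Program.*, 193:665–685, 2022.

[3] L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.*, 146:53–82, 1916.

[4] W. Gander, G. H. Golub, and U. von Matt. A constrained eigenvalue problem. *Linear Algebra Appl.*, 114/115:815–839, 1989.

[5] I. Gohberg, P. Lancaster, and L. Rodman. *Matrix Polynomials*. Academic Press, 1982.

[6] U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.*, 115(2):371–379, 1992.

[7] J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.*, 60(5):654–674, 2007.

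[8] S. Iwata, Y. Nakatsukasa, and A. Takeda. Global optimization methods for extended Fisher discriminant analysis. In *AISTATS*, JMLR W&CP 33, 2014.

[9] M. Kummer. Two results on the size of spectrahedral descriptions. arXiv:1506.07699, 2015.

[10] J. B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM J. Optim.*, 21(3):864–885, 2011.

[11] B. Lovitz and N. Johnston. A hierarchy of eigencomputations for polynomial optimization on the sphere. arXiv:2310.17827, 2023.

[12] E. Moreno and V. Chandrasekaran. Spectral methods for polynomial optimization. arXiv:2507.16272, 2025.

[13] G. Popescu. Unitary invariants in multivariable operator theory. *Mem. Amer. Math. Soc.*, 200(941), 2009.

[14] P. Raghavendra, N. Ryder, N. Srivastava, and B. Weitz. Exponential lower bounds on spectrahedral representations of hyperbolicity cones. In *SODA*, 2019.

[15] F. Rendl and H. Wolkowicz. A semidefinite framework for trust region subproblems with applications to large scale minimization. *Math. Program.*, 77:273–299, 1997.

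[16] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28(2):246–267, 2003.

[17] A. Takeda, H. Mitsugi, and T. Kanamori. A unified classification model based on robust optimization. *Neural Computation*, 25(3):759–804, 2013.

## Appendix: Proof of Theorem 5.2

We may assume $\varepsilon=1/(C\ell^3)\le1$. Put $m=4\ell$ and $P_i=\Phi(e_ie_i^\top)$. Applying (5.3) to $(\pm A,0)$ and $(0,\pm b)$ gives

$$\|\Phi(A)\|\le(1+\varepsilon)\|A\|,\qquad\|X(b)\|\le2\|b\|.$$

Averaging $\Phi(A)^2$ over diagonal sign matrices $A$ then gives $\sum_iP_i^2\preceq4I$.

For $|t|\le2$, condition (5.3) at $(e_ie_i^\top,te_i)$ yields

$$t^2I-2tX(e_i)+P_i+3\varepsilon I\succeq0.$$

At any fixed unit vector, this quadratic in $t$ has its minimizer in $[-2,2]$. The inequality therefore holds for all real $t$. By (4.1), there are matrices $T_i$ with $\operatorname{Re}T_i=X(e_i)$ and $T_i^*T_i=P_i+3\varepsilon I$.

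Let $E_i$ be the spectral projector of $P_i$ for $(\varepsilon,\infty)$, and set $U_i=T_iE_i$. Then

$$\|T_i-U_i\|\le2\sqrt\varepsilon,\qquad U_i^*U_i\preceq T_i^*T_i,\qquad\sum_{i=1}^nU_i^*U_i\preceq\frac4\varepsilon\sum_iP_i^2\preceq\frac{16}\varepsilon I. \tag{A.1}$$

Fix a set $J$ of $m$ indices, and let $x=m^{-1/2}\sum_{i\in J}e_i$. Write $T_x=\sum_ix_iT_i$ and $U_x=\sum_ix_iU_i$. We have

$$\sum_{i\in J}U_i^*U_i\preceq\sum_{i\in J}T_i^*T_i\preceq(1+4m\varepsilon)I,$$

so $\|T_x\|^2$ and $\|U_x\|^2$ are at most $1+4m\varepsilon$.

By (5.3) at $(0,x)$, some unit $\psi$ has $\operatorname{Re}\psi^*T_x\psi\ge1-\varepsilon/2$. Thus $\|T_x\psi-\psi\|^2\le5m\varepsilon$, and (A.1) gives $\|U_x\psi-\psi\|\le5\sqrt{m\varepsilon}$. Since $m^3\varepsilon=64/C$, a sufficiently large absolute constant $C$ ensures

$$(1+4m\varepsilon)^{m/2}\le\tfrac43,\qquad\|U_x^m\psi-\psi\|\le\tfrac43\cdot5m\sqrt{m\varepsilon}\le\tfrac12.$$

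In particular, $\|U_x^m\|\ge1/2$.

Now expand $U_x^m=m^{-m/2}\sum_{\omega\in J^m}U_\omega$, where $U_\omega=U_{\omega_1}\cdots U_{\omega_m}$. The words with at most $\ell$ distinct entries form a fraction at most $\binom m\ell4^{-m}\le1/16$. By (4.4), their total contribution has norm at most $\frac14\cdot\frac43=\frac13$. Hence some $\omega\in J^m$ with at least $\ell+1$ distinct entries satisfies

$$\|U_\omega\|\ge m^{-m/2}/6.$$

There are $\binom nm$ choices of $J$, and each such word lies in $J^m$ for at most $n^{m-\ell-1}$ of them. So $\Omega(n^{\ell+1})$ different words satisfy this bound. On the other hand, (A.1) gives

$$\sum_{\omega\in\{1,\dots,n\}^m}\|U_\omega\|_F^2\le(16/\varepsilon)^mN.$$

Since $m$ and $\varepsilon$ depend only on $\ell$, we conclude that $N=\Omega(n^{\ell+1})$. □
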